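# Convergence of Off-Policy Eligibility Traces by a Maximum Principle

Claude

*Autonomous unpublished manuscript*

## Abstract

Tree backup learns the action values of one policy from episodes generated by another, which may be unknown, nonstationary and non-Markov. Its convergence with probability one is the main theorem of Precup, Sutton and Singh (2000). Existing arguments show that the expected update is a contraction and then invoke a general theorem on asynchronous stochastic approximation. Here we give a direct proof, about a page long, that needs neither step. Its only nonelementary ingredient is the convergence of $L^2$-bounded martingales. Our results are 1) the tree backup theorem at full strength, including the undiscounted case, and 2) a correction to the companion theorem on per-decision importance sampling. That theorem is false under the usual step-size conditions, but holds under stronger ones that always admit step sizes $1/n$. Like the original theorems, ours concern lookup tables and offline updating.

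## 1. Introduction

A reinforcement learning agent often needs to predict the consequences of a policy it is not following. Eligibility traces let it use many steps of experience in each update, provided that they account for the difference between the *target policy* being evaluated and the *behavior policy* choosing the actions. Precup, Sutton and Singh (2000) introduced two such methods, per-decision importance sampling and tree backup. Their strongest guarantee, their Theorem 3, is that offline tree backup converges under any *non-starving* behavior, that is, any behavior that keeps returning to every state-action pair.

In this paper we give a simpler proof of that theorem. We compare the estimates with the values that the target policy would have if every reward were raised by $\varepsilon$. Apart from noise whose total converges, no episode can increase the largest amount by which the estimates exceed these raised values. Moreover, every update pushes down in proportion to $\varepsilon$, so the excess disappears. The estimates never have to be shown to be bounded, and the expected update is never computed.

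The shortest earlier route we know is that of Munos, Stepleton, Harutyunyan and Bellemare (2016), extended by Daley, White, Amato and Machado (2023). They rearrange the sum of temporal-difference (TD) errors to show that the expected update is a contraction when rewards are discounted. Passing from there to the sampled algorithm takes a stochastic approximation theorem (Jaakkola, Jordan & Singh, 1994; Tsitsiklis, 1994; Bertsekas & Tsitsiklis, 1996), whose proof contains most of the work. We apply their rearrangement to individual episodes. The idea of treating the sampled update as an operator, and measuring its noise at one fixed value function, comes from Szepesvári and Littman (1999) and Wainwright (2019).

## 2. MDP Notation and Assumptions

We consider a Markov decision process (MDP) with finitely many state-action pairs $x=(s,a)$, a discount rate $0\le\gamma\le1$, and a stationary target policy $\pi$. Episode $m=1,2,\ldots$ consists of pairs $x_t=(s_t,a_t)$ and rewards $r_{t+1}$ for $0\le t<T$, where $T$ is finite. We omit $m$ from quantities indexed by $t$.

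We give the terminal state one dummy action, taken with probability one, so that $x_T$ is a *terminal pair*. All values, estimates and updates are zero there. For a function $f$ on pairs, we write
$$\bar f(s)\stackrel{\text{def}}{=}\sum_a\pi(s,a)f(s,a).$$
The maximum $\max f$ and the norm $\|f\|=\max|f|$ include the terminal pair. In particular, $\max f\ge0$ whenever $f$ vanishes there. Elsewhere, $x$ denotes a nonterminal pair.

Let $\mathcal F_t$ be the entire history, including earlier episodes, up to and including $a_t$ and the learner's other choices at step $t$. Given a pair $x$, let $\tau$ be the time of its first visit in the current episode. Throughout, we assume the following.

- **Environment.** Given $\mathcal F_t$, the distribution of $s_{t+1}$ and the mean of $r_{t+1}$ are those the MDP assigns to $x_t$. The conditional variance of $r_{t+1}$ is bounded by a constant.
- **Target policy.** If $\gamma=1$, then $\pi$ terminates with probability one (w.p.1) from every pair.
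- **Step sizes.** The step size $\alpha_m(x)\ge0$ is chosen by time $\tau$, and is zero if episode $m$ does not visit $x$. For each $x$, $\sum_m\alpha_m(x)=\infty$ w.p.1. This is where non-starvation enters.
- **Trace decay.** The parameter $\lambda_t\in[0,1]$ is determined by $\mathcal F_t$, and $\lambda_T=0$.

The *usual step-size conditions* add that $\sum_m\alpha_m(x)^2<\infty$ w.p.1 for each $x$. The variance and termination assumptions are implicit in the original paper. The first is required by the theorem of Jaakkola et al. used there, and cannot be dropped (see Section 5). Without the second, the action values need not exist.

Let $Q^\pi$ be the action-value function of $\pi$, and let $h$ be the action-value function of $\pi$ when every reward equals 1. A finite chain that is absorbed w.p.1 has finite expected absorption time, so $1\le h(x)\le H\stackrel{\text{def}}{=}\max h<\infty$. We set $\beta=1-1/H$. The Bellman equations are
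$$E\{r_{t+1}+\gamma\bar Q^\pi(s_{t+1})\mid\mathcal F_t\}=Q^\pi(x_t),\qquad E\{1+\gamma\bar h(s_{t+1})\mid\mathcal F_t\}=h(x_t).\tag{1}$$

## 3. Martingale Tails

We use one classical convergence result. If $z_1,z_2,\ldots$ are martingale differences and $1<p\le2$, then
$$\sum_n E|z_n|^p<\infty\quad\Longrightarrow\quad\sum_n z_n\ \text{ converges w.p.1}\tag{2}$$
(Chow, 1965; Hall & Heyde, 1980, Theorem 2.17). For tree backup we need only $p=2$, which is the convergence of $L^2$-bounded martingales.

Noise with a convergent sum can be removed from a recursion by a change of variable. Suppose that update $m$ contains an additive term $\zeta_m$ and that $\sum_m\zeta_m$ converges. The *tail* $R_m=\sum_{k\ge m}\zeta_k$ tends to zero and satisfies $R_{m+1}=R_m-\zeta_m$. Adding $R_m$ to the iterate therefore cancels the noise without changing any limit. This device is standard in stochastic approximation (e.g., see Kushner & Yin, 2003). The tail depends on the future, so we use it only on a fixed sample path, after all expectations have been taken.

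## 4. Tree Backup Algorithm

The offline form of tree backup (Algorithm 2 of Precup et al.) is shown below. As in the original, the trace of a pair is set to 1 only on its first visit in an episode.

---

**Algorithm TB** Offline Tree Backup

For each pair $x$ visited in episode $m$:

1. Form its trace, which is zero before $\tau$ and from $T$ on:
$$e_\tau=1,\qquad e_{t+1}=\gamma\lambda_{t+1}\pi(x_{t+1})\,e_t\quad(\tau\le t<T).$$
2. Form the TD errors:
$$\delta_t=r_{t+1}+\gamma\bar Q_m(s_{t+1})-Q_m(x_t).$$
3. When the episode ends, set
$$Q_{m+1}(x)=Q_m(x)+\alpha_m(x)\sum_t e_t\delta_t.$$

---

**Theorem 1** *Under the usual step-size conditions, for any non-starving behavior and any initial estimate $Q_1$, Algorithm TB converges to $Q^\pi$ w.p.1.*

This is Theorem 3 of Precup et al. The behavior may depend on the whole history, including the estimates. There is no lower bound on the frequency of visits and no moment condition on episode lengths. The original requirement that $\lambda$ not depend on the action is not needed, as was already known for the expected update (Munos et al., 2016).

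The proof (see appendix) shows that $\limsup_m Q_m\le Q^\pi+\varepsilon h$ for every $\varepsilon>0$, and then appeals to symmetry. Adding a small multiple of a function such as $h$ to make an inequality strict is the classical way of proving maximum principles (Protter & Weinberger, 1967). The same function supplies the weights of the contraction norm for stochastic shortest path problems (Bertsekas & Tsitsiklis, 1996).

## 5. Per-Decision Algorithm

In this section the actions are drawn from a stationary policy $b$ that is *soft*, meaning that $b(x)>0$ for all $x$. Let $\rho_t=\pi(x_t)/b(x_t)$. The per-decision method (Algorithm 1 of Precup et al.) changes the first two steps above.

---

**Algorithm PD** Offline Per-Decision Importance Sampling

Proceed as in Algorithm TB, with
$$e_{t+1}=\gamma\lambda_{t+1}\rho_{t+1}e_t,\qquad \delta_t=r_{t+1}+\gamma\rho_{t+1}Q_m(x_{t+1})-Q_m(x_t).$$

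---

Theorem 2 of Precup et al. asserts that this algorithm also converges under the usual step-size conditions. It is well known that products of importance sampling ratios can have infinite variance (e.g., see Munos et al., 2016). In fact, this makes the assertion false.

**Theorem 2** *For each $\gamma\in(1/2,1]$ there is an MDP with one nonterminal state and rewards in $\{0,1\}$, in which every policy terminates, with the following property. For some $\pi$ and soft $b$, Algorithm PD with $\lambda=1$ and step size $n^{-2/3}$ on the $n$th update of each pair is unbounded w.p.1.*

The example (in the appendix) also explains the assumption on reward variance. If its heavy-tailed return is paid as the reward of a one-step episode, tree backup performs the same divergent recursion.

Convergence is restored by matching the step sizes to the moments of the traces. Nguyen, Nguyen, Nguyen and Maguluri (2026) study this kind of trade-off for general stochastic approximation. Let $\kappa=\max\{1,\ \gamma\max_x\pi(x)/b(x)\}$.

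**Theorem 3** *Let $b$ be soft and stationary, and let $1<p\le2$. Suppose that, for all pairs and episodes,*
$$E\Big\{\sum_t e_t^p\ \Big|\ \mathcal F_\tau\Big\}\le C'\tag{3}$$
*for some constant $C'$. If $\sum_m\alpha_m(x)^p<\infty$ w.p.1 for each $x$, then Algorithm PD converges to $Q^\pi$ w.p.1. Condition (3) holds whenever $\beta\kappa^{p-1}<1$, and hence for all $p$ close enough to 1.*

Thus step sizes $1/n$ always work, and the usual conditions suffice whenever (3) holds with $p=2$. In the example of Theorem 2, $\beta=1/2$ and $\kappa=4$, so every $p\in(1,3/2)$ is allowed. This threshold cannot be raised, because the step sizes $n^{-2/3}$ have summable $p$th powers for every $p>3/2$.

The proof (see appendix) is that of Theorem 1, with errors measured relative to the largest error so far. This rescaling is adapted from Tsitsiklis (1994).

## 6. Comparison of Proofs

The original argument for Theorem 1 establishes a contraction for $n$-step returns by induction, applies the theorem of Jaakkola et al., passes to mixtures of returns, and identifies a mixture with the trace update. Munos et al. replace the induction and the mixtures by one calculation. A complete proof along either route must still bound the variance of noise that depends on the current estimate. It must also include the proof of the stochastic approximation theorem, which rescales the iterates to control their growth and then confines them to successively smaller regions.

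Our proof avoids these steps because its noise is evaluated at the fixed function $Q^\pi+\varepsilon h$. What remains is a martingale, a telescoping sum and a monotone sequence.

The proof also covers cases that those arguments leave out. Their contraction factor is $\gamma$, which gives no conclusion at $\gamma=1$, the value used in the original experiments. The sample-based theorem of Munos et al., which addresses the harder problem of control with every-visit traces, assumes a minimum visit frequency and a second moment for episode lengths.

Among direct arguments for other algorithms, the closest is Wainwright's (2019). He sandwiches the error using monotone sampled operators, with a common step size for all coordinates, and requires each sampled operator to contract. Undiscounted updates need not do so. Regehr and Ayoub (2021) give a nearly self-contained proof for discounted one-step Q-learning by building an auxiliary MDP from the trajectory. Sharifnassab and Sutton (2026) give a short convergence proof for discounted one-step TD with expected updates, using the absolute Bellman error.

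## 7. Conclusions

We proved the convergence of offline tree backup directly from martingale convergence, for arbitrary non-starving behavior, with or without discounting. We also showed that per-decision importance sampling can diverge under the usual step-size conditions, and obtained a corrected theorem by the same method of proof. Online updating and every-visit traces are not covered by these results.

## Appendix

**Proof of Theorem 1:**

Fix $\varepsilon>0$. Let $U=Q^\pi+\varepsilon h$ and $D_m=Q_m-U$, and define the noise terms
$$d_t=r_{t+1}+\varepsilon+\gamma\bar U(s_{t+1})-U(x_t),\qquad \zeta_m(x)=\alpha_m(x)\sum_te_td_t.$$
By (1), $E\{d_t\mid\mathcal F_t\}=0$. Since $U$ is fixed, $E\{d_t^2\mid\mathcal F_t\}\le C$ for some constant $C$. The proof has three stages.

*First, the total noise converges.* Fix $x$. For $\tau\le t<T$ we have $e_{t+1}h(x_{t+1})\le\gamma e_t\bar h(s_{t+1})$, so (1) gives
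$$E\{e_{t+1}h(x_{t+1})\mid\mathcal F_t\}\le e_t\,(h(x_t)-1)\le\beta\,e_th(x_t).\tag{4}$$
Iterating yields $E\{e_{\tau+j}\mid\mathcal F_\tau\}\le H\beta^j$. Because $e_t\le1$, it follows that $E\{\sum_te_t^2\mid\mathcal F_\tau\}\le H^2$.

For an integer $N$, let $\alpha'_m=\alpha_m(x)$ if $\sum_{k\le m}\alpha_k(x)^2\le N$, and let $\alpha'_m=0$ otherwise. The product $\alpha'_me_t$ is determined by $\mathcal F_t$. Hence the terms $\alpha'_me_td_t$, listed in time order over all episodes, are martingale differences. Their second moments sum to at most $CH^2N$, so their series converges w.p.1 by (2). On almost every path, some $N$ leaves all the step sizes unchanged. Therefore $\sum_m\zeta_m(x)$ converges w.p.1.

*Second, each episode telescopes.* Let $g=\max D_m-D_m$, which is nonnegative at every pair, including the terminal one. Since $\max D_m\ge0$,
$$\begin{aligned}\delta_t&=d_t-\varepsilon-(1-\gamma)\max D_m+g(x_t)-\gamma\bar g(s_{t+1})\\&\le d_t-\varepsilon+g(x_t)-\gamma\lambda_{t+1}\pi(x_{t+1})\,g(x_{t+1}).\end{aligned}$$
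Multiply by $e_t$ and sum over $\tau\le t<T$. The terms $e_tg(x_t)-e_{t+1}g(x_{t+1})$ add up to $g(x)$, and $\sum_te_t\ge1$. Thus
$$Q_{m+1}(x)-Q_m(x)\le\alpha_m(x)\big(\max D_m-D_m(x)-\varepsilon\big)+\zeta_m(x).\tag{5}$$
If $x$ is not visited, both sides are zero.

*Third, the maximum falls to zero.* Fix a path on which the step-size conditions hold and the noise series converge. Let $R_m=\sum_{k\ge m}\zeta_k$, $Y_m=D_m+R_m$ and $M_m=\max Y_m\ge0$. For all large $m$, every $\alpha_m(x)\le1$ and $\|R_m\|\le\varepsilon/4$. Then $\max D_m-D_m(x)\le M_m-Y_m(x)+\varepsilon/2$, and (5) gives
$$Y_{m+1}(x)\le(1-\alpha_m(x))\,Y_m(x)+\alpha_m(x)\,(M_m-\varepsilon/2).\tag{6}$$
So $M_m$ is eventually nonincreasing, with a limit $M\ge0$. Fix a large $n$ and put $c=M_n-\varepsilon/2$. For $m\ge n$,
$$Y_{m+1}(x)-c\le(1-\alpha_m(x))\,(Y_m(x)-c).$$
Since $\sum_m\alpha_m(x)=\infty$, the product of the factors $1-\alpha_m(x)$ tends to zero, and $\limsup_mY_m(x)\le M_n-\varepsilon/2$. Letting $n\to\infty$ and maximizing over the finitely many pairs gives $M\le\max\{0,M-\varepsilon/2\}$. Hence $M=0$.

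Because $R_m\to0$, we have shown that $\limsup_mQ_m\le Q^\pi+\varepsilon h$ w.p.1. Taking $\varepsilon=1,\frac12,\frac13,\ldots$ gives $\limsup_mQ_m\le Q^\pi$ w.p.1. Finally, negate the rewards and $Q_1$, keeping the same states, actions, traces and step sizes. This preserves the assumptions and negates $Q^\pi$ and every $Q_m$. Hence $\liminf_mQ_m\ge Q^\pi$ w.p.1 as well. $\diamond$

**Proof of Theorem 2:**

The state has two actions. *Quit* pays 0 and terminates. *Stay* pays 1, returns to the state with probability $1/(2\gamma)<1$, and otherwise terminates. The target policy always stays, and the behavior policy stays with probability $\gamma/4$.

W.p.1, each action is taken in infinitely many episodes. In the $n$th episode containing *stay*, let $J_n$ be the number of times it is chosen after the first. The $J_n$ are independent, with $\Pr\{J_n\ge j\}=8^{-j}$. Each further *stay* multiplies the trace by 4, and *quit* sets it to zero. With $\lambda=1$ the TD errors telescope, so the estimate $q_n$ for *stay* after its $n$th update satisfies
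$$q_n=(1-n^{-2/3})\,q_{n-1}+n^{-2/3}\sum_{j=0}^{J_n}4^j.$$
The first step size is 1, so by induction $q_n\ge n^{-2/3}4^{J_n}$ for all $n\ge1$. For $y\ge1$,
$$\Pr\{4^{J_n}\ge y\}=8^{-\lceil\log_4y\rceil}\ge y^{-3/2}/8.$$
For each integer $L\ge1$, the independent events $\{4^{J_n}\ge Ln^{2/3}\}$ therefore have probabilities at least $1/(8L^{3/2}n)$. By the second Borel–Cantelli lemma, infinitely many of them occur w.p.1. Hence $\limsup_nq_n=\infty$ w.p.1, although $\sum_n n^{-2/3}=\infty$ and $\sum_n n^{-4/3}<\infty$. $\diamond$

**Proof of Theorem 3:**

For any function $f$ on pairs that is determined by $\mathcal F_t$,
$$E\{\rho_{t+1}f(x_{t+1})\mid\mathcal F_t\}=E\{\bar f(s_{t+1})\mid\mathcal F_t\}.\tag{7}$$
Taking $f=h$ shows that (4) holds for Algorithm PD. Since $e_{\tau+j}\le\kappa^j$, we obtain $E\{e_{\tau+j}^p\mid\mathcal F_\tau\}\le H(\beta\kappa^{p-1})^j$. This proves the last claim of the theorem.

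For convergence, fix $\varepsilon>0$ and set
$$K_m=\max\Big\{1,\ \max_{k\le m}\|Q_k-Q^\pi\|\Big\},\qquad U_m=Q^\pi+\varepsilon K_mh,\qquad D_m=Q_m-U_m.$$
These are known when episode $m$ begins, and $0\le\max D_m\le K_m$. Define $d_t$ by
$$K_md_t=r_{t+1}+\varepsilon K_m+\gamma\rho_{t+1}U_m(x_{t+1})-U_m(x_t)+\gamma(\rho_{t+1}-1)\max D_m,$$
and let $\zeta_m(x)=\alpha_m(x)\sum_te_td_t$. By (1) and (7), $E\{d_t\mid\mathcal F_t\}=0$. The quantities $\rho_{t+1}$, $1/K_m$, $\|U_m\|/K_m$ and $(\max D_m)/K_m$ are bounded by constants, so $E\{d_t^2\mid\mathcal F_t\}\le C$ for some constant $C$. We now repeat the three stages.

First, truncate the step sizes as before, once $\sum_{k\le m}\alpha_k(x)^p$ exceeds $N$. By (3) and Jensen's inequality, the $p$th absolute moments of the terms $\alpha'_me_td_t$ sum to at most $C^{p/2}C'N$. By (2), $\sum_m\zeta_m(x)$ converges w.p.1.

Second, with $g=\max D_m-D_m\ge0$,
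$$\begin{aligned}\delta_t&=K_m(d_t-\varepsilon)-(1-\gamma)\max D_m+g(x_t)-\gamma\rho_{t+1}g(x_{t+1})\\&\le K_m(d_t-\varepsilon)+g(x_t)-\gamma\lambda_{t+1}\rho_{t+1}g(x_{t+1}).\end{aligned}$$
Multiplying by $e_t$ and summing gives
$$Q_{m+1}(x)-Q_m(x)\le\alpha_m(x)\big(\max D_m-D_m(x)-\varepsilon K_m\big)+K_m\zeta_m(x).$$

Third, fix a path as before, let $R_m=\sum_{k\ge m}\zeta_k$, and put
$$Y_m=D_m+K_mR_m=Q_m-Q^\pi-K_m(\varepsilon h-R_m).$$
For all large $m$, every $\alpha_m(x)\le1$ and $\|R_m\|\le\varepsilon/4$. In particular, $\varepsilon h-R_{m+1}\ge0$. Since $K_{m+1}\ge K_m$,
$$\begin{aligned}Y_{m+1}(x)&\le Y_m(x)+Q_{m+1}(x)-Q_m(x)-K_m\zeta_m(x)\\&\le Y_m(x)+\alpha_m(x)\big(\max Y_m-Y_m(x)-\varepsilon K_m/2\big).\end{aligned}$$
As $K_m\ge1$, this implies (6), and so $\max Y_m\to0$ exactly as before. Hence $\limsup_m(Q_m-Q^\pi)/K_m\le\varepsilon h$.

Negating the rewards and $Q_1$ leaves $K_m$ unchanged. Using this symmetry and letting $\varepsilon\to0$ along a sequence, we get $\|Q_m-Q^\pi\|/K_m\to0$ w.p.1. This ratio equals 1 whenever $K_m>K_{m-1}$. Therefore $K_m$ is eventually constant, and $Q_m\to Q^\pi$ w.p.1. $\diamond$
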